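# Portfolio Screening in Unstable Markets: Minimax Rates and an Exponential Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening-based portfolio selection first decides which assets to hold and then estimates their weights. The separation is most attractive when the relevant assets are more stable than their weights. We determine what screening can achieve in that situation. Returns are conditionally Gaussian, with unobserved means and covariances that may change arbitrarily every period. The efficient portfolio always draws on the same $s$ of $N$ assets, and its weights drift by at most $\eta$. For sample sizes $T$ up to $e^{cs}\log N$, the minimax screening loss and the minimax Sharpe ratio loss are both of order
$$\eta^2+\frac{s\log N}{T}\sqrt{\log\frac{eT}{s\log N}}.$$
A sequence of convex programs attains this rate, even with strong latent factors. The term $\eta^2$ in the screening loss comes from assets that are held long at every date and are nevertheless statistically invisible. They can be found after $e^{Cs}\log N$ periods. Sure screening therefore has a phase transition: its sample complexity changes from polynomial to exponential in $s$ when the drift reaches the order of the smallest weight.

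Keywords: Mean-Variance Portfolio, Sure Screening, Conditioning Information, Latent Factors, Minimax Rate

## 1 Introduction

The mean–variance rule of Markowitz (1952) needs the mean and covariance matrix of returns. Neither can be estimated well when the number of assets $N$ is large relative to the sample size $T$. Uematsu and Tanaka (2026) respond by splitting the problem. Their post-screening portfolio selection (PS$^2$) finds the relevant assets by a Lasso regression of a constant on returns, and only then estimates weights.

Their theory concerns temporally independent returns with a single efficient portfolio. Their application suggests a further reason for the split. To limit the effect of structural breaks, they screen on a long window and estimate weights on a short one. This is natural if the list of relevant assets is more stable than the weights. They also report weaker performance in the unstable years from 2020 onward, and leave temporal dependence open.

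We study the question behind this design. If the relevant assets never change, but the market does, can those assets be found?

### 1.1 Two obstacles

The first obstacle is bias. When betas move together with expected returns, pooled regression has the wrong target. Even if the efficient portfolio consists of the same single asset at every date, the target of PS$^2$ can contain all $N$ assets.

This obstacle can be removed almost for free. In a period when a candidate portfolio earns exactly zero, betas on that portfolio do not affect expected returns. Updating the portfolio in nearly flat periods therefore moves it toward efficiency, whatever the current betas are. The cost is the square root of a logarithm, and this cost is necessary.

The second obstacle appears once the efficient weights also move. An asset can then be held long at every date while its return is almost exactly symmetric and independent of all other returns. The entire joint distribution matches that of a market in which the asset is irrelevant, up to a Kullback–Leibler divergence of $e^{-cs}$. No method overcomes this with a subexponential sample.

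### 1.2 Main contributions

- **The minimax rate without stationarity.** We obtain matching upper and lower bounds for screening and for the Sharpe ratio (Corollary 1). The upper bound uses one convex program per period. It needs no mixing condition, no observed factors, and no bound on the largest eigenvalue of the covariance matrix.

- **An exponential barrier.** Half of the assets in the efficient portfolio, carrying a fixed share of its squared Sharpe ratio, can remain hidden for $e^{cs}\log N$ periods (Theorem 2). The barrier is statistical and applies to every screening rule.

- **A phase transition for sure screening.** Suppose every relevant asset keeps its sign and has weight at least $b$ in absolute value. If the drift is a small multiple of $b$, about $b^{-2}s\log N$ periods suffice. If it is a large multiple of $b$, the sample complexity is $e^{\Theta(s)}\log N$ (Corollary 2).

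### 1.3 Related works

The closest work is Uematsu and Tanaka (2026). Ao, Li and Zheng (2019) select and weight assets in one step, and Caner et al. (2026) prove Sharpe ratio consistency after screening with mild errors. Da, Nagel and Xiu (2024) study how learning limits attainable Sharpe ratios. With constant moments and bounded eigenvalues, the rate $s\log N/T$ is known for the parallel problem of sparse discriminant analysis (Cai and Zhang, 2019). Kelner et al. (2024) treat sparse regression with latent factors and a constant covariance matrix.

Hansen and Richard (1987) showed that conditional efficiency does not imply unconditional efficiency. The usual remedies are observed instruments (Ferson and Siegel, 2009) or short windows with stable betas (Lewellen and Nagel, 2006). We use neither, and assume conditional normality instead.

Several of our tools have precedents. Identification where a regressor vanishes is used for correlated random coefficients by Graham and Powell (2012). Our update follows a smoothed gradient of the probability of a gain, the criterion of Roy (1952). It is thus related to smoothed maximum score estimation (Horowitz, 1992; Feng, Ning and Zhao, 2022). The combination of mirror descent, shrinking neighborhoods and hard thresholding follows Zhang, Shen and Awasthi (2020), who learn sparse halfspaces from i.i.d. isotropic data. The entropic update is due to Kivinen and Warmuth (1997).

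Fourier truncation and the factor $\sqrt{\log T}$ occur in density estimation for normal mixtures (Kim, 2014). Exponentially close Gaussian mixtures appear in Moitra and Valiant (2010). The construction in Theorem 2 is different, because every component must hold the hidden assets with a positive weight.

### 1.4 Organization

Section 2 gives the model, Section 3 the procedures, and Section 4 the theorems. Section 5 concludes. The Supplementary Material contains all proofs.

## 2 Preliminaries

### 2.1 The conditionally efficient portfolio

Let the excess returns $r_t\in\mathbb R^N$ be adapted to a filtration $(\mathcal G_t)$, with
$$r_t\mid\mathcal G_{t-1}\sim\mathcal N(\mu_t,\Sigma_t).$$
The investor observes returns only. The moments may depend on hidden states, on calendar time and on past returns.

Write $\|v\|_t^2=v'\Sigma_tv$ and $\mathrm{SR}_t(v)=\mu_t'v/\|v\|_t$, with $\mathrm{SR}_t(0)=0$. The efficient portfolio is $w_t=\Sigma_t^{-1}\mu_t$, and its squared Sharpe ratio is $\theta_t=\mu_t'w_t$. Orthogonal projection gives
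$$\theta_t-\mathrm{SR}_t(v)^2=\min_{\lambda\in\mathbb R}\|w_t-\lambda v\|_t^2.\tag{2.1}$$

Fix $\kappa\ge10$, $1\le s\le N/2$ and $0\le\eta\le1$. The following conditions are to hold almost surely at every date.

**Condition 1.** $\lambda_{\min}(\Sigma_t)\ge1/\kappa$, $\max_j\Sigma_{t,jj}\le\kappa$ and $\theta_t\le\kappa$.

**Condition 2 (stable support).** There is a nonrandom set $\mathcal S$ with $|\mathcal S|\le s$ and $\operatorname{supp}(w_t)\subseteq\mathcal S$.

**Condition 3 (drift at most $\eta$).** There is a nonrandom $s$-sparse vector $\bar w$ with $\|\bar w\|_2=1$ such that
$$\|\bar w\|_t^2\le\kappa,\qquad \mathrm{SR}_t(\bar w)\ge1/\kappa,\qquad \theta_t-\mathrm{SR}_t(\bar w)^2\le\eta^2.$$

Let $\mathcal M(s,\eta)$ be the class of markets satisfying all three conditions. When $\eta=0$, the composition of the efficient portfolio is fixed, while betas, volatilities and the price of risk still move. Condition 1 permits any number of pervasive latent factors with changing loadings. Returns may first be divided by any observed positive volatility forecast, since this changes neither supports nor Sharpe ratios.

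Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\kappa$ unless stated otherwise.

### 2.2 Losses

The *persistent holding* $\underline w_j$ is the largest $b\ge0$ such that either $w_{tj}\ge b$ almost surely for all $t$, or $w_{tj}\le-b$ almost surely for all $t$. It is zero if there is no such $b$. The loss of a screened set is
$$\mathrm{Miss}(\widehat{\mathcal S})=\sum_{j\notin\widehat{\mathcal S}}\underline w_j^2.$$
This is a lenient loss, since it ignores assets whose positions change sign. By (2.1), every $v$ supported on $\widehat{\mathcal S}$ satisfies
$$\theta_t-\mathrm{SR}_t(v)^2\ge\mathrm{Miss}(\widehat{\mathcal S})/\kappa\quad\text{at every date}.\tag{2.2}$$
No second step can repair this loss, even with knowledge of $\mu_t$ and $\Sigma_t$.

A trading rule chooses $v_t$ from $r_1,\dots,r_{t-1}$. Its out-of-sample loss is
$$\mathrm{Gap}_T=\frac1{\lceil T/2\rceil}\sum_{T/2<t\le T}\bigl\{\sqrt{\theta_t}-\mathrm{SR}_t(v_t)\bigr\}.$$

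### 2.3 The regression approach

Regressing one on returns targets $(\mathbb E\,rr')^{-1}\mathbb E\,r$, with moments pooled over dates. With constant moments, this vector is proportional to the efficient portfolio (Uematsu and Tanaka, 2026, Proposition 1).

**Proposition 1.**

*(a) For every unit vector $z\in\mathbb R^{N-1}$, some market in $\mathcal M(1,0)$ with two equally frequent regimes has $w_t\propto e_1$ at every date and pooled target $(3/10,\,z'/12)'$.*

*(b) For small $z>0$, the law $\mathcal N((1,z^2)',I_2)$ is an equal mixture of two sub-Gaussian laws whose efficient portfolios are both proportional to $e_1$.*

By (a), a single structural break can give the regression target an arbitrary set of irrelevant assets. By (b), sub-Gaussianity alone does not identify the support when regimes are hidden. Some restriction on the shape of conditional returns is needed.

## 3 Methodology

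### 3.1 Updating in flat periods

For a nonzero portfolio $v$, Gaussian conditioning gives
$$\mathbb E[r_t\mid\mathcal G_{t-1},\,v'r_t=0]=\mu_t-\Sigma_tv\,\frac{\mu_t'v}{\|v\|_t^2}.$$
This vector is orthogonal to $v$, and its inner product with $w_t$ is $\theta_t-\mathrm{SR}_t(v)^2\ge0$. In every state, it points toward the efficient portfolio.

The procedure uses a large constant $C_0$ and a small constant $\delta$, chosen in that order and depending only on $\kappa$. Let $j_*$ be the largest integer $j\ge0$ with $\delta^22^{-j}\ge\eta$. Set $j_*=\infty$ if $\eta=0$, and $j_*=0$ if $\eta>\delta^2$. Let $V=(I_N,-I_N)$.

**Procedure 1.** Start with the center $\widehat w=0$. For epochs $j=0,1,\dots,j_*$, proceed as follows.

*Step 1.* Set
$$\varepsilon=2^{-j},\quad h^2=\delta^2\varepsilon,\quad A=\frac1{\delta\varepsilon},\quad M=C_0\sqrt{\log A},\quad B=\frac M\delta,$$
$$R=\sqrt{2s}\,\varepsilon,\qquad \xi=\frac{\delta^5\varepsilon^2}{RB},\qquad T_j=\Bigl\lceil\frac{8sB\log(2N)}{\delta^8\varepsilon^2}\Bigr\rceil,$$
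$$K(u)=\frac1\pi\int_0^B\cos(\omega u)e^{-h^2\omega^2/2}\,d\omega,\qquad g(u)=K(u)-A\operatorname{sgn}(u)1\{|u|>M\}.$$
For a probability vector $p\in\mathbb R^{2N}$, put $v(p)=\widehat w+RVp$. Let $\mathcal P$ be the set of such $p$ with $\|v(p)\|_2\le1$ and $\|v(p)-\widehat w\|_2\le\varepsilon$.

*Step 2.* Begin the epoch with the uniform $p_t$. In each period, hold $v_t=v(p_t)$, observe $r_t$, and set
$$p_{t+1}=\arg\min_{p\in\mathcal P}\bigl\{\mathrm{KL}(p\,\|\,p_t)-\xi\,g(v_t'r_t)\,r_t'Vp\bigr\}.$$

*Step 3.* If $j<j_*$, end the epoch after $T_j$ periods. Average its portfolios, keep the $s$ entries of largest absolute value, and use the result as the next center. Epoch $j_*$ never ends.

At date $T$, report the center $\widehat w$ of the current epoch and $\widehat{\mathcal S}=\operatorname{supp}(\widehat w)$.

The kernel $K$ emphasizes flat periods, and its frequency cutoff controls the variance. The second part of $g$ cuts positions after extreme portfolio returns. This controls exposure to strong factors without estimating them.

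### 3.2 Screening at the origin

Let $f_{t,\mathcal A}$ be the conditional density of the returns in a set $\mathcal A\supseteq\mathcal S$. Since $\mu_{t,\mathcal A}=\Sigma_{t,\mathcal A\mathcal A}w_{t,\mathcal A}$,
$$\nabla f_{t,\mathcal A}(0)=f_{t,\mathcal A}(0)\,w_{t,\mathcal A}.\tag{3.1}$$
Averaging (3.1) over dates preserves both zeros and persistent signs, however large the drift is.

**Procedure 2.** Let $C_1=C_1(\kappa)$ be large, and put $d=2s$ and $\tau_*=\frac12(2\pi\kappa)^{-s}e^{-\kappa/2-s}$.

*Step 1.* For each set $\mathcal A$ of $d$ assets, compute
$$\widehat\gamma_{\mathcal A}=\frac1T\sum_{t=1}^T\frac1{(2\pi)^d}\int_{\|\omega\|_2\le C_1\sqrt d}\omega\sin(\omega'r_{t,\mathcal A})\,d\omega.$$

*Step 2.* Call a set $\mathcal S'$ of at most $s$ assets *admissible* if $|\widehat\gamma_{\mathcal A,j}|\le\tau_*$ for all such $\mathcal A\supseteq\mathcal S'$ and all $j\in\mathcal A\setminus\mathcal S'$. Report a smallest admissible set, or the empty set if there is none.

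Procedure 2 is an exhaustive search. Its purpose is to locate the end of the exponential barrier.

## 4 Statistical Theory

For $x\ge1$, put $\psi(x)=\sqrt{\log(ex)}/x$, and write $\psi_T=\psi(T/(s\log N))$.

### 4.1 Guarantees for Procedure 1

**Theorem 1.** *Suppose Conditions 1 and 3 hold and $T\ge s\log N$. With probability at least $1-N^{-3}\log(eT)$, Procedure 1 satisfies $|\widehat{\mathcal S}|\le s$ and*
$$\|\widehat w-\bar w\|_2^2+\mathrm{Miss}(\widehat{\mathcal S})+\mathrm{Gap}_T\lesssim\eta^2+\psi_T.$$

The i.i.d. Gaussian case of the model in Uematsu and Tanaka (2026) satisfies these conditions with $\eta=0$. Their bound on the squared weight error is $\max\{\phi^2,s\}\,s\log N/T$, where $\phi$ is the factor strength. Theorem 1 estimates the normalized weights with $\max\{\phi^2,s\}$ replaced by the square root of a logarithm, and it does so without stationarity. Their bound also covers sub-Gaussian returns, which Proposition 1(b) rules out here.

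### 4.2 Lower bounds

The lower bounds apply to all rules, including randomized ones.

**Theorem 2 (exponential barrier).** *There are absolute constants $c,s_0$ with the following property. Let $s\ge s_0$, $0<\eta\le1$, $1\le m\le s/2$, $1\le n\le N/256$, and*
$$T\le e^{cs}\log(N/n).$$
*For every rule with $|\widehat{\mathcal S}|\le n$, there are a market in $\mathcal M(s,\eta)$ and a set $\mathcal H$ of $m$ assets such that:*

*(a) the eigenvalues of every $\Sigma_t$ lie in $[1/2,2]$;*

*(b) $w_{tj}\ge c\eta/\sqrt m$ for every $j\in\mathcal H$ at every date;*

*(c) with probability at least $1/2$, the rule misses more than half of $\mathcal H$.*

*If $\eta\le s^{-1/2}$, every other asset in $\mathcal S$ has $w_{tj}\ge c/\sqrt s$ at every date.*

On the event in (c), $\mathrm{Miss}(\widehat{\mathcal S})\gtrsim\eta^2$. Take $\eta=1$ and $m=\lfloor s/2\rfloor$. By (2.2), every post-screening portfolio then loses a fixed share of the squared Sharpe ratio at every date. This remains so when the screen may keep a fixed fraction of the whole market.

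**Theorem 3.** *Let $2\le s\le n\le N/256$ and $T\ge s\log N$. For every rule with $|\widehat{\mathcal S}|\le n$, some market in $\mathcal M(s,0)$ gives*
$$\mathrm{Miss}(\widehat{\mathcal S})\gtrsim\psi\Bigl(\frac T{s\log(N/n)}\Bigr)$$
*with probability at least $1/2$. For every trading rule, some market in $\mathcal M(s,\eta)$ gives*
$$\mathrm{Gap}_T\gtrsim\eta^2+\psi\Bigl(\frac T{s\log(N/s)}\Bigr)$$
*with probability at least $1/2$.*

### 4.3 The end of the barrier

**Theorem 4.** *Suppose Conditions 1 and 2 hold and $T\ge e^{Cs}\log N$. With probability at least $1-1/N$, Procedure 2 retains every asset with $\underline w_j\ge e^{-s}$, so $\mathrm{Miss}(\widehat{\mathcal S})\le e^{-s}$. If every asset in $\mathcal S$ has $\underline w_j\ge e^{-s}$, then $\widehat{\mathcal S}=\mathcal S$ on the same event.*

### 4.4 The minimax rate and the phase transition

Fix $a<1$, let $s$ be sufficiently large, and allow screens of size at most $n$, where $s\le n\le N^a$. Constants in this subsection may also depend on $a$.

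**Corollary 1.** *If $s\log N\le T\le e^{cs}\log N$, both $\mathrm{Miss}$ and $\mathrm{Gap}_T$ have minimax order $\eta^2+\psi_T$ over $\mathcal M(s,\eta)$. Procedure 1 attains this order with probability at least $1-1/N$ in every market. Every rule incurs this order with probability at least $1/2$ in some market.*

Now restrict $\mathcal M(s,\eta)$ to markets with $\min_{j\in\mathcal S}\underline w_j\ge b$. Let $T^*$ be the smallest sample size at which some rule has $\mathbb P(\mathcal S\subseteq\widehat{\mathcal S})\ge3/4$ in all of them.

**Corollary 2.** *Let $e^{-s}\le b\le c/\sqrt s$.*

*(a) If $\eta\le cb$, then $T^*\le Cb^{-2}\sqrt{\log(1/b)}\;s\log N$.*

*(b) If $\eta\ge Cb$, then $e^{cs}\log N\le T^*\le e^{Cs}\log N$.*

For a diversified portfolio, $b\asymp s^{-1/2}$. The transition then occurs when one fixed portfolio comes within order $1/s$ of the maximal squared Sharpe ratio at every date. In such markets, $\mathrm{Gap}_T$ tends to zero as $s$ and $T/(s\log N)$ grow, while sure screening can need exponentially many periods. Finding the relevant assets can thus be far harder than investing almost efficiently.

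## 5 Conclusion

A stable list of relevant assets does not by itself justify screening on a long window. Changes in betas, volatilities and the price of risk can be handled at almost the stationary rate. Drift in the efficient weights creates a screening loss that persists for exponentially long.

The results have three limitations. Procedure 1 takes $s$, $\eta$ and $\kappa$ as inputs, and its constants are chosen for the proof rather than for practice. Returns are conditionally Gaussian. Finally, the lower bounds redraw the hidden state every period. The upper bounds cover persistent regimes too, but we do not determine how much can be gained when regimes are known to last.

---

# Supplementary Material

## A Proofs of the Theoretical Results

We use three standard facts.

First, the coefficient of the linear term in the log density of $\mathcal N(\mu,\Sigma)$ is the efficient portfolio $\Sigma^{-1}\mu$.

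Second, let $H_s(v)$ keep the $s$ entries of $v$ of largest absolute value. It is a closest $s$-sparse vector to $v$, so
$$\|H_s(v)-\bar w\|_2\le2\|v-\bar w\|_2.\tag{A.1}$$

Third, if events $E_1,\dots,E_J$ satisfy $J^{-1}\sum_j\mathbb P_0(E_j)\le q<1$, then
$$\frac1J\sum_j\mathbb P_j(E_j)\le\frac{\max_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)+\log2}{\log(1/q)}.\tag{A.2}$$
This is Fano's inequality in the form given by Gerchinovitz, Ménard and Stoltz (2020).

In the lower bounds, pairs of hidden states and returns are i.i.d. over dates. The field $\mathcal G_{t-1}$ contains the states through date $t$ and the returns through date $t-1$. Divergences refer to the laws of the observed returns.

### A.1 Proof of Proposition 1

(a) Let $\epsilon\sim\mathcal N(0,I_{N-1})$ be independent of $r_1$. In one regime, take $r_1\sim\mathcal N(2,1)$ and $r_{-1}=zr_1+\epsilon$. In the other, take $r_1\sim\mathcal N(1,4)$ and $r_{-1}=-zr_1+\epsilon$. In both, the linear term of the log density involves only $r_1$, and Conditions 1–3 hold.

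The pooled moments are
$$\mathbb Er=(3/2,\,z'/2)',\qquad \mathbb Err'=\operatorname{diag}(5,\,I+5zz'),$$
which give the stated target.

(b) Let $f$ be the Gaussian density. The linear map
$$k\mapsto\mathbb E[k(r)(1,r_1,r_2,r_1^2,r_1r_2)]$$
takes bounded functions onto $\mathbb R^5$, because the five polynomials are linearly independent. At $z=0$ it is therefore invertible on some five-dimensional space of bounded functions. By continuity, its inverse on that space stays bounded for small $z$. Hence some $k$ with $|k|\le1/2$ has image $(0,\,z,\,z(1+z^2)/2,\,0,\,z)$.

The densities $f(1\pm k)$ are sub-Gaussian and average to $f$. They satisfy
$$\mathbb E_\pm r=\frac{1\pm z}2\,(2,\;z^2\pm z)'=\frac{1\pm z}2\,\mathbb E_\pm[rr']\,e_1.$$
By the proportionality recalled in Section 2.3, both efficient portfolios are multiples of $e_1$. ∎

### A.2 Proof of Theorem 1

All three losses are bounded by constants, so we may assume $\eta\le\delta^2$. Then $\eta\le h^2$ in every epoch. Until $\delta$ is fixed below, constants do not depend on it.

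*One epoch.* Condition on the start of an epoch whose center satisfies $\|\widehat w-\bar w\|_2\le\varepsilon$. This holds for $j=0$. Every center is $s$-sparse and has norm at most one. Thus $\mathcal P$ contains the uniform vector. Since $\|\widehat w-\bar w\|_1\le R$, it also contains some $q$ with $v(q)=\bar w$. All iterates satisfy $\|v_t\|_2\le1$ and $\|v_t-\bar w\|_2\le2\varepsilon$, so Lemmas 1 and 2 apply.

Put $G_t=g(v_t'r_t)V'r_t$ and define $Y_t$ by
$$e^{-Y_t}=\sum_ip_{ti}\exp\{\xi(G_{ti}-q'G_t)\}.$$
The update is the entropy projection onto $\mathcal P$ of the probability vector $\tilde p_i\propto p_{ti}e^{\xi G_{ti}}$. Such a projection does not increase the divergence from a member of the convex set (Csiszár, 1975). Hence
$$\mathrm{KL}(q\|p_{t+1})\le\mathrm{KL}(q\|\tilde p)=\mathrm{KL}(q\|p_t)-Y_t.$$
Every partial sum of the $Y_t$ from the start of the epoch is therefore at most $\log(2N)$.

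We have $G_{ti}-q'G_t=g(v_t'r_t)X_i$, where $X_i=a_i'r_t$ and $\|a_i\|_1\le2$. Also $\xi|g|\le\xi(A+B)\le1$. The inequality $e^z\le1+z+z^2e^{|z|}$ gives
$$\mathbb E_{t-1}e^{-Y_t}\le1-\frac\xi R\Bigl\{\mathbb E_{t-1}[g(v_t'r_t)(\bar w-v_t)'r_t]-\xi R\max_i\mathbb E_{t-1}[g(v_t'r_t)^2X_i^2e^{|X_i|}]\Bigr\}.$$
By Lemmas 1 and 2, the expression in braces is at least
$$Z_t:=c\,\mathcal E_t-C\delta^3\varepsilon^2,$$
where
$$\mathcal E_t=\min(d_t^2,1)+h^2\|v_t-\bar w\|_2,\qquad d_t=\min_\lambda\|v_t-\lambda\bar w\|_t.$$

It follows that $\exp\sum_t(\xi Z_t/R-Y_t)$ is a nonnegative supermartingale. By Ville's inequality, it stays below $(2N)^3$ with probability at least $1-(2N)^{-3}$. On that event, every partial sum of the $Z_t$ is at most
$$4(R/\xi)\log(2N)=8sB\delta^{-5}\log(2N)\le T_j\delta^3\varepsilon^2.$$
Consequently, for every $l$, the first $l$ periods of the epoch satisfy
$$\sum\mathcal E_t\le C_2\,\delta^3\varepsilon^2(l+T_j).\tag{A.3}$$

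Take $l=T_j$ and recall that $h^2=\delta^2\varepsilon$. The average of $\|v_t-\bar w\|_2$ is then at most $2C_2\delta\varepsilon$. Fix $\delta\le1/(8C_2)$, small enough for Lemmas 1 and 2. By (A.1), the next center is within $\varepsilon/2$ of $\bar w$.

At most $\log(eT)$ epochs have begun by date $T$. By induction, with the stated probability, (A.3) and $\|\widehat w-\bar w\|_2\le\varepsilon$ hold in all of them.

*Sharpe ratios.* We claim that
$$\sqrt{\theta_t}-\mathrm{SR}_t(v_t)\lesssim\varepsilon^2+\mathcal E_t.\tag{A.4}$$
The left side is at most $2\sqrt\kappa$, so assume $j\ge3$. Write $v_t=\lambda\bar w+\Delta$ with $\Delta'\Sigma_t\bar w=0$.

If $\lambda<1/2$, then $\|\Delta\|_2\ge1/2-2\varepsilon\ge1/4$. Thus $d_t\gtrsim1$, and (A.4) follows.

If $\lambda\ge1/2$, put $z=d_t/\|v_t\|_t\lesssim\min(d_t,1)$. By (2.1), $|\mu_t'\Delta|\le\eta d_t$, so
$$\mathrm{SR}_t(v_t)\ge\mathrm{SR}_t(\bar w)\sqrt{1-z^2}-\eta z.$$
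Also $\sqrt{\theta_t}-\mathrm{SR}_t(\bar w)\le\kappa\eta^2$ and $\eta\le\varepsilon$. This proves (A.4).

*The rate.* Let date $T$ belong to epoch $J$. We have
$$T_j\asymp4^j\sqrt{j+1}\,s\log N,\qquad T_{j+1}\ge3T_j.$$
If $J\ge1$, then $T_J\lesssim T_{J-1}\le T$, and the epochs before $J-1$ last at most $T_{J-1}/2\le T/2$ periods in total. Applying (A.3) and (A.4) to epochs $J-1$ and $J$ gives
$$\|\widehat w-\bar w\|_2^2+\mathrm{Gap}_T\lesssim4^{-J}.$$
This is trivial for $J=0$.

If $J=j_*$, then $4^{-J}\lesssim\eta^2$. Otherwise $T\le\frac32T_J$, so $4^{-J}\lesssim\sqrt{J+1}\,s\log N/T$. Since either $J=0$ or $T_{J-1}\le T$, we have $J+1\lesssim\log(eT/(s\log N))$. Hence $4^{-J}\lesssim\psi_T$.

*Screening.* By (2.1), $w_t=\gamma_t\bar w+\zeta_t$ with $|\gamma_t|\le\kappa$ and $\|\zeta_t\|_2\le\sqrt\kappa\,\eta$. Therefore
$$\mathrm{Miss}(\widehat{\mathcal S})^{1/2}\le\|w_{t,\widehat{\mathcal S}^c}\|_2\le\kappa\|\widehat w-\bar w\|_2+\sqrt\kappa\,\eta.\qquad∎$$

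### A.3 Proof of Theorem 2

Put $k=\lfloor s/2\rfloor$, $\beta=1/100$, $\zeta=\beta\eta$, and $\bar a=k^{-1/2}(1,\dots,1)'\in\mathbb R^k$. Constants in this proof are absolute, and $k$ is large.

*An algebraic identity.* For $x\in\mathbb R^k$ and $y\in\mathbb R$, write $\rho=\|x\|_2^2$. Define two vectors in $\mathbb R^{k+2}$:
$$F_0=\bigl(\zeta x,\ \sqrt2\beta\rho,\ \beta y^2/2\bigr),\qquad F_1=\bigl((\zeta-\beta y)x,\ \beta\rho+\zeta y,\ \beta(\rho-y^2/2)\bigr).$$
On expanding $\|F_1\|_2^2$, the terms in $\rho y$ cancel, and so do those in $\rho y^2$. What remains is
$$\|F_1\|_2^2=\|F_0\|_2^2+\zeta^2y^2.\tag{A.5}$$

*Two mixtures.* We turn (A.5) into two mixtures by Gaussian linearization of the squares, the Hubbard–Stratonovich device. The hidden state $\omega=(U,Z,W)\in\mathbb R^{k+2}$ ranges over
$$\Omega=\{\|U\|_2\le2,\ \|U\|_\infty\le1/2,\ \beta/4\le Z\le4\beta,\ |W|\le4\beta\}.$$
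For $i\in\{0,1\}$, define the joint density
$$p_i(\omega,x,y)\propto1_\Omega(\omega)\exp\Bigl\{-\frac k2\|\omega\|_2^2+\omega'F_i+\bar a'x-\frac\rho2-\Bigl(1+\frac{i\zeta^2}k\Bigr)\frac{y^2}2\Bigr\}.$$

Given $\omega$, the exponent is quadratic in $(x,y)$. Its precision matrices for $i=0$ and $i=1$ are
$$\begin{pmatrix}(1-2\sqrt2\beta Z)I&0\\0&1-\beta W\end{pmatrix},\qquad\begin{pmatrix}(1-2\beta(Z+W))I&\beta U\\\beta U'&1+\beta W+\zeta^2/k\end{pmatrix}.$$
Both are within $0.03$ of the identity in operator norm. Hence the densities are well defined and $(x,y)$ is conditionally Gaussian. Its efficient portfolio is the linear coefficient
$$(\bar a+\zeta U,\ i\zeta Z),\tag{A.6}$$
and its mean has norm at most 2.

Under $p_1$, the weight on $y$ is at least $\zeta\beta/4$ in every state. Under $p_0$, it is zero, and $(W,y)$ is independent of $(U,Z,x)$.

*The mixtures are exponentially close.* Let $f_i$ be the marginal density of $(x,y)$. Completing the square in $\omega$ and using (A.5) gives
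$$f_i(x,y)=\Phi(x,y)Q_i(x,y)/D_i.$$
Here $\Phi$ does not depend on $i$, $D_i$ is a constant, and $Q_i$ is the probability of $\Omega$ under $\mathcal N(F_i/k,\,I/k)$.

Let $\mathcal D=\{k/2\le\rho\le2k,\ |y|\le\sqrt k\}$. Gaussian concentration in each state shows that $\mathcal D$ has probability at least $1-e^{-ck}$ under both $f_0$ and $f_1$.

On $\mathcal D$, the $U$ component of $F_i/k$ has norm at most $3\beta$. The $Z$ component lies in $[\beta/3,3\beta]$, and the $W$ component lies in $[0,2\beta]$. Gaussian tail bounds therefore give $Q_i\ge1-e^{-ck}$ on $\mathcal D$.

Integrating $f_1=(D_0/D_1)(Q_1/Q_0)f_0$ over $\mathcal D$ yields $D_0/D_1\le(1-e^{-ck})^{-2}$. Hence $\log(f_1/f_0)\le Ce^{-ck}$ on $\mathcal D$. Everywhere, the bounds on the conditional moments give $f_1\le1$ and $f_0\ge e^{-C(k+\rho+y^2)}$. By the Cauchy–Schwarz inequality on $\mathcal D^c$,
$$\mathrm{KL}(f_1\|f_0)\le Ce^{-ck}+Cke^{-ck/2}\le e^{-c'k}.\tag{A.7}$$

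*The markets.* Let $x$ be the returns of the first $k$ assets. Among the rest, choose $J\ge N/(2m)$ disjoint blocks $\mathcal H_1,\dots,\mathcal H_J$ of size $m$. Put $y_j=m^{-1/2}\sum_{l\in\mathcal H_j}r_l$.

In market $j$, draw $(\omega,x,y_j)$ from $p_1$. Draw every other $y_l$ independently, with its own state, from the law of $(W,y)$ under $p_0$. Let the remaining orthogonal directions be independent standard normals. Define the reference law $\mathbb P_0$ in the same way with $p_0$ in place of $p_1$. By the independence under $p_0$, this law does not depend on $j$. From (A.7),
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le Te^{-c'k}.$$

By (A.6), market $j$ has weights $\bar a+\zeta U$ on the first $k$ assets, weights $\zeta Z/\sqrt m\ge\beta^2\eta/(4\sqrt m)$ on $\mathcal H_j$, and zero weights elsewhere. With $\bar w=(\bar a',0')'$,
$$\|w_t-\bar w\|_t^2\le10\zeta^2\le\eta^2.$$
Thus the market lies in $\mathcal M(s,\eta)$ and satisfies (a) and (b). If $\eta\le s^{-1/2}$, then $\|U\|_\infty\le1/2$ makes each of the first $k$ weights at least $1/(2\sqrt k)$.

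*Conclusion.* Let $E_j=\{|\widehat{\mathcal S}\cap\mathcal H_j|\ge m/2\}$. At most $2n/m$ of these events occur at once, so (A.2) applies with $q=4n/N$. Choose the constants in the theorem so that $Te^{-c'k}\le\frac18\log(N/n)$. Since $N/n\ge256$, the right side of (A.2) is at most $1/3$. Some market $j$ therefore satisfies (c). ∎

### A.4 Proof of Theorem 3

Put $X=T/(s\log(N/n))$ and $\varepsilon^2=c_1\psi(X)$, with $c_1$ a small absolute constant. Then $\log(1/\varepsilon^2)\ge\frac12\log(eX)$. Take $\pi$ and $D$ from Lemma 3, with
$$q=\lfloor\log(1/\varepsilon)/(4\log9)\rfloor.$$
This gives $|D|\lesssim\varepsilon^{-1/4}$.

*The markets.* Let $k=s-1$. For each $k$-subset $\mathcal H$ of $\{2,\dots,N\}$, write $u=r_1$ and $y=k^{-1/2}\sum_{l\in\mathcal H}r_l$. Draw the state $(a,\tau)$ from $\pi$, and set
$$b=\varepsilon D(a,\tau),\qquad\alpha=\frac{\varepsilon a}{1+\varepsilon b},$$
$$u\sim\mathcal N(a/\tau,1/\tau),\qquad y\mid u\sim\mathcal N(\alpha+bu,1).$$
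The remaining orthogonal directions are independent standard normals.

The linear term of the conditional log density is
$$(a-\alpha b)u+\alpha y=\frac a{1+\varepsilon b}(u+\varepsilon y).$$
Its direction does not depend on the state. The eigenvalues of $\Sigma_t$ lie in $[1/4,2]$, the market belongs to $\mathcal M(s,0)$, and $\underline w_j\ge\varepsilon/(2\sqrt k)$ on $\mathcal H$.

*The divergence.* Let $\mathbb P_0$ have the same law of $u$, with all other returns independent standard normals. Put $m=\alpha+bu$. The likelihood ratio for one period is the average of $e^{my-m^2/2}$ over the state given $u$. For standard normal $y$,
$$\mathbb E_y(e^{my-m^2/2}-1-my)^2=e^{m^2}-1-m^2\le m^4e^{m^2}.$$
By Jensen's inequality, the one-period chi-square divergence is at most
$$2\,\mathbb E\{\mathbb E(m\mid u)\}^2+2\,\mathbb E\,m^4e^{m^2}.$$
Now $m=\varepsilon(a+Du)+O(\varepsilon^2)$ and $|m|\lesssim\varepsilon^{3/4}(1+|u|)$. By Lemma 3, the divergence is at most $C(\varepsilon^2q^{-1/2}+\varepsilon^3)$. Hence
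$$\mathrm{KL}(\mathbb P_{\mathcal H}\|\mathbb P_0)\le\frac{CT\varepsilon^2}{\sqrt{\log(1/\varepsilon)}}\le Cc_1s\log(N/n).$$

*Screening.* Let $E_{\mathcal H}=\{|\widehat{\mathcal S}\cap\mathcal H|\ge k/2\}$. For a fixed screen and a uniformly drawn $\mathcal H$, a union bound shows that this event has probability at most
$$2^k\{n/(N-1)\}^{k/2}\le(8n/N)^{k/2}.$$
The right side of (A.2) is then at most $0.4+Cc_1\le1/2$. Outside $E_{\mathcal H}$, we have $\mathrm{Miss}(\widehat{\mathcal S})\ge\varepsilon^2/8$. This proves the first claim.

*Trading.* Put $\tilde v_t=v_t/\|v_t\|_2$, with $\tilde v_t=0$ if $v_t=0$. In these markets, for $v_t\ne0$,
$$\sqrt{\theta_t}-\mathrm{SR}_t(v_t)=\frac{\sqrt{\theta_t}}2\Bigl\|\frac{v_t}{\|v_t\|_t}-\frac{\bar w}{\|\bar w\|_t}\Bigr\|_t^2\gtrsim\|\tilde v_t-\bar w\|_2^2.$$
The resulting lower bound also holds for $v_t=0$.

Let $\bar v$ be the average of $\tilde v_t$ over $T/2<t\le T$, and take $\widehat{\mathcal S}=\operatorname{supp}H_s(\bar v)$. By (A.1) and convexity,
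$$\mathrm{Miss}(\widehat{\mathcal S})\lesssim\|\bar v-\bar w\|_2^2\lesssim\mathrm{Gap}_T.$$
The preceding argument with $n=s$ gives the $\psi$ term.

For the $\eta^2$ term, take $\Sigma_t=I$ and $\mu_t=e_1+\sigma_t\eta e_2$, with independent fair signs $\sigma_t$. Given the observed past, $\sigma_tv_{t2}\le0$ with probability at least $1/2$. In that case the loss is at least $\sqrt{1+\eta^2}-1\ge\eta^2/3$. By comparison with a binomial variable, this happens on at least half of the evaluation dates with probability at least $1/2$. Choosing the construction with the larger lower bound completes the proof. ∎

### A.5 Proof of Theorem 4

Fourier inversion gives
$$\nabla f_{t,\mathcal A}(0)=(2\pi)^{-d}\int_{\mathbb R^d}\omega\,\mathbb E_{t-1}\sin(\omega'r_{t,\mathcal A})\,d\omega.$$
The characteristic function is bounded by $e^{-\|\omega\|_2^2/(2\kappa)}$. Truncating the integral therefore changes each coordinate by at most $C^de^{-C_1^2d/(4\kappa)}$. For large $C_1$, this is at most $\tau_*/4$.

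A ball of radius $C_1\sqrt d$ has volume at most $C^d$, so each summand of $\widehat\gamma_{\mathcal A}$ is bounded by $e^{Cs}$. Apply the Azuma–Hoeffding inequality and a union bound over at most $dN^d$ coordinates. For $T\ge e^{Cs}\log N$ with a larger $C$, we obtain from (3.1), with probability at least $1-1/N$,
$$\Bigl\|\widehat\gamma_{\mathcal A}-\frac1T\sum_tf_{t,\mathcal A}(0)\,w_{t,\mathcal A}\Bigr\|_\infty\le\frac{3\tau_*}4\quad\text{for all }\mathcal A\supseteq\mathcal S\text{ of size }d.$$
On this event $\mathcal S$ is admissible, so $|\widehat{\mathcal S}|\le|\mathcal S|$.

Choose $\mathcal A\supseteq\mathcal S\cup\widehat{\mathcal S}$ of size $d$. Hadamard's inequality and $\theta_t\le\kappa$ give
$$f_{t,\mathcal A}(0)\ge(2\pi\kappa)^{-s}e^{-\kappa/2}.$$
If $\underline w_j\ge e^{-s}$, then $|\widehat\gamma_{\mathcal A,j}|\ge2\tau_*-3\tau_*/4>\tau_*$. Admissibility forces $j\in\widehat{\mathcal S}$. Hence $\mathrm{Miss}(\widehat{\mathcal S})\le se^{-2s}\le e^{-s}$. The last claim follows from $|\widehat{\mathcal S}|\le|\mathcal S|$. ∎

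### A.6 Proofs of Corollaries 1 and 2

We have $\log(N/n)\ge(1-a)\log N$ and $\psi(x/(1-a))\ge(1-a)\psi(x)$. For large $s$, also $n\le N/256$, and the factor $1-a$ can be absorbed into $e^{cs}$. Corollary 1 now follows from Theorems 1–3.

For Corollary 2(a), Theorem 1 gives $\mathrm{Miss}(\widehat{\mathcal S})<b^2$ at the stated sample size. This implies $\mathcal S\subseteq\widehat{\mathcal S}$.

For (b), apply Theorem 2 with $m=1$ and drift $b/c_2$, where $c_2$ is the constant of that theorem. This drift is at most $\min(\eta,s^{-1/2})$, and every relevant asset has persistent holding at least $b$. This gives the lower bound. Theorem 4 gives the upper bound. ∎

## B Lemmas and the Proofs

In Lemmas 1 and 2, fix a date, omit its index, and condition on the past. Assume Conditions 1 and 3, and use the parameters of an epoch $j$ with $\eta\le h^2$. Let $v$ satisfy $\|v\|_2\le1$ and $\|v-\bar w\|_2\le2\varepsilon$.

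Write $v=\lambda\bar w+\Delta$ with $\Delta'\Sigma\bar w=0$, and set
$$d^2=\Delta'\Sigma\Delta,\qquad\mathcal E=\min(d^2,1)+h^2\|v-\bar w\|_2,$$
$$u=v'r\sim\mathcal N(m,L^2),\qquad\ell^2=h^2+L^2,\qquad\varpi=\mathbb P(|u|>M).$$

Take $C_0$ large and then $\delta$ small. Constants may depend on $\kappa$ and $C_0$, but not on $\delta$. If $j\ge2$, then $\|v\|_2\ge1/2$, so $L\ge1/(2\sqrt\kappa)$. If $j\le1$, then $h\ge\delta/2$. In all cases $\ell\ge\delta/2$. Both $A^{-3}$ and $h^4$ are at most $\delta^3\varepsilon^2$.

**Lemma 1.** $\mathbb E[g(u)(\bar w-v)'r]\ge c\,\mathcal E+A\varpi-C\delta^3\varepsilon^2$.

*Proof.* Put $\sigma^2=\bar w'\Sigma\bar w\asymp1$, $\rho=\mu'\bar w\asymp1$ and $\alpha=\mu'\Delta$. Then
$$m=\lambda\rho+\alpha,\qquad L^2=\lambda^2\sigma^2+d^2,\qquad|m|\le\sqrt\kappa L,\qquad|\alpha|\le\eta d,$$
where the last bound follows from (2.1).

*The kernel term.* For $X=(\bar w-v)'r$,
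$$\mathbb E[Xe^{\mathrm i\omega u}]=\{\rho-m+\mathrm i\omega(\lambda\sigma^2-L^2)\}\,e^{\mathrm i\omega m-\omega^2L^2/2}.$$
Multiply by $e^{-h^2\omega^2/2}/(2\pi)$. The integral over $|\omega|\le B$ is $\mathbb E[K(u)X]$. The integral over the whole line is $\varphi(m/\ell)\ell^{-3}\Gamma$, where $\varphi$ is the standard normal density and
$$\Gamma=\ell^2(\rho-m)-m(\lambda\sigma^2-L^2)=\rho\{d^2+h^2(1-\lambda)\}-\alpha(h^2+\lambda\sigma^2).$$
Since $B\ell\ge M/2$, the two integrals differ by at most
$$C\,\frac{1+\ell}\ell\int_{B\ell}^\infty(1+z)e^{-z^2/2}\,dz\le C\delta^{-1}e^{-M^2/8}\le CA^{-3}.$$

We next bound $\Gamma$ from below. Since $\eta\le h^2\le\ell$ and $|\lambda|\sigma\le\ell$,
$$|\alpha|(h^2+|\lambda|\sigma^2)\le Ch^2d\ell\le\rho d^2/4+Ch^4\ell^2.\tag{B.1}$$

Suppose first that $\ell\ge1/(4\sqrt\kappa)$. We have $\lambda\le1+\sqrt\kappa d$ and $\|v-\bar w\|_2\le|1-\lambda|+\sqrt\kappa d$. Hence
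$$1-\lambda\ge\|v-\bar w\|_2-3\sqrt\kappa d.$$
Using $3\sqrt\kappa h^2d\le d^2/4+9\kappa h^4$ and (B.1), we obtain $\Gamma\ge\rho\mathcal E/2-Ch^4\ell^2$.

Suppose instead that $\ell<1/(4\sqrt\kappa)$. Then $|\lambda|\le1/4$. For small $\delta$, (B.1) gives
$$\Gamma\ge\tfrac34\rho(d^2+h^2)-Ch^4\ge\rho\mathcal E/4.$$

Since $\varphi(m/\ell)\asymp1$, both cases yield
$$\mathbb E[K(u)X]\ge c\,\ell^{-3}\mathcal E-C\delta^3\varepsilon^2.\tag{B.2}$$

*The extreme-return term.* Since $X=\bar w'r-u$,
$$-\operatorname{sgn}(u)X\,1\{|u|>M\}\ge\frac M2\,1\{|u|>M\}-|\bar w'r|\,1\{|\bar w'r|>M/2\}.$$
The Gaussian variable $\bar w'r$ has bounded mean and variance. For large $C_0$, the last term has expectation at most $CA^{-4}$, and $M\ge4$. The second part of $g$ therefore contributes at least $2A\varpi-CA^{-3}$.

If $L<C_0$, then $\ell\lesssim1$, and (B.2) finishes the proof. If $L\ge C_0$, then
$$\varpi\ge\mathbb P\{\mathcal N(0,1)>M/L\}\ge ce^{-M^2/L^2}\ge c/A.$$
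As $\mathcal E\le3$, one of the two copies of $A\varpi$ supplies the term $c\,\mathcal E$. ∎

**Lemma 2.** *Let $X=a'r$ with $\|a\|_1\le2$, and put $W=X^2e^{|X|}$. Then*
$$\xi R\,\mathbb E[g(u)^2W]\le A\varpi+C\delta^3\varepsilon^2.$$

*Proof.* Condition 1 gives $|\mu_i|\le\sqrt{\theta\Sigma_{ii}}\le\kappa$ for each asset. Thus $X$ has bounded mean and variance, and $\mathbb EW^4\lesssim1$. Also $|K|\le B$, and Plancherel's identity gives $\int K^2\le B$.

If $j\le1$, then $B\le\delta^{-2}$ for small $\delta$, so $\mathbb E[K(u)^2W]\lesssim B\delta^{-2}$.

If $j\ge2$, put $z=(u-m)/L$. Gaussian conditioning gives $\mathbb E(W\mid u)\le Ce^{C|z|}$. The density of $u$ is $\varphi(z)/L$ with $L\gtrsim1$, so its product with $\mathbb E(W\mid u)$ is bounded. Hence $\mathbb E[K(u)^2W]\lesssim\int K^2\le B$.

Since $\xi R=\delta^5\varepsilon^2/B$, in both cases $2\xi R\,\mathbb E[K(u)^2W]\le C\delta^3\varepsilon^2$. Finally, $2\xi RA^2\le1$ and
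$$\mathbb E[W1\{|u|>M\}]\le A\varpi+\mathbb E[W1\{W>A\}]\le A\varpi+CA^{-3}.$$
The claim follows from $g^2\le2K^2+2A^21\{|u|>M\}$. ∎

**Lemma 3.** *For every integer $q\ge2$, there are a probability law $\pi$ on $[1,2]^2$ and a function $D$ with $|D|\le C9^q$ such that, if $(a,\tau)\sim\pi$ and $u\mid(a,\tau)\sim\mathcal N(a/\tau,1/\tau)$, then*
$$\mathbb E\{\mathbb E(a+D(a,\tau)u\mid u)\}^2\le Cq^{-1/2}.$$

*Proof.* Write the conditional density of $u$ as $f_{a,\tau}(u)=e^{au-\tau u^2/2}/Z_{a,\tau}$, where $Z_{a,\tau}\asymp1$. Let $\nu(a)=(a-1)(2-a)$.

Let $\pi_0$ put $\tau=1$ and give $a$ the density $c_*\nu(a)Z_{a,1}/a$, where $c_*$ normalizes it. Let $\pi_1$ be uniform on $[1,2]\times(1,2]$. Set
$$\pi=(1-1/q)\pi_0+\pi_1/q,\qquad\Lambda_i(u)=\int af_{a,\tau}(u)\,d\pi_i.$$
Integration by parts in $a$ gives
$$u\Lambda_0(u)=-c_*\int_1^2\nu'(a)e^{au-u^2/2}\,da.\tag{B.3}$$

Let $U_{2q}$ be the Chebyshev polynomial of the second kind, and write
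$$P(z)=\frac{U_{2q}(\sqrt z)}{2q+1}=\sum_{l=0}^qp_lz^l.$$
The recursion $U_{l+1}(x)=2xU_l(x)-U_{l-1}(x)$ gives $\sum_l|p_l|\le9^q/(2q+1)$. Moreover, $P(1)=1$ and
$$P(\cos^2\vartheta)=\frac{\sin((2q+1)\vartheta)}{(2q+1)\sin\vartheta}.$$
Put $Q(u)=P(e^{-u^2/(2q)})$. Using $(1-e^{-z})^{-1}\le1+1/z$, we get
$$Q(u)^2\le q^{-2}+\min\{1,(qu^2)^{-1}\}.\tag{B.4}$$
With $\chi(z)=\sum_{l>qz}p_l$, termwise integration gives
$$\frac{u^2}2\int_0^1\chi(z)e^{-zu^2/2}\,dz=1-Q(u).\tag{B.5}$$

Define $D(a,1)=0$ and, for $\tau>1$,
$$D(a,\tau)=\tfrac12(q-1)\,c_*Z_{a,\tau}\,\nu'(a)\,\chi(\tau-1).$$
Then $|D|\le C9^q$. By (B.3) and (B.5),
$$u\int Df_{a,\tau}(u)\,d\pi=(1-1/q)\Lambda_0(u)\{Q(u)-1\}.$$
If $f$ is the marginal density of $u$, it follows that
$$f(u)\,\mathbb E(a+Du\mid u)=(1-1/q)\Lambda_0(u)Q(u)+\Lambda_1(u)/q.$$

Both $(1-1/q)\Lambda_0$ and $\Lambda_1/q$ are at most $2f$. The required expectation is therefore at most
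$$4\int\Lambda_0Q^2+\frac4q\int\Lambda_1.$$
The functions $\Lambda_0$ and $\Lambda_1$ are bounded and integrable and do not depend on $q$. By (B.4), the last display is at most $Cq^{-1/2}$. ∎
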